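# A Second Moment Proof of the Convergence Rate in Covariate Adjusted Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In covariate adjusted regression, the variables of a linear model are recorded only after multiplication by unknown functions of an observed confounder. Şentürk and Nguyen (2006) estimate the regression coefficients by averaging local linear fits with bandwidth $h$, and their main theorem bounds the error by $O_p(n^{-1/2})+O_p(h^2)$. We give a short, self-contained proof of this theorem. The conditions are theirs, weakened in places, with three tacit assumptions made explicit: the predictors are not collinear, the confounder is supported on an interval, and the independence condition holds jointly in the predictors. Bias and noise are both controlled by one second moment bound on the total weight that an observation receives. No uniform convergence theorem, exponential inequality or asymptotic expansion of a matrix is used. For fits of degree $q$ and distorting functions with $q+1$ continuous derivatives, the same proof gives $O_p(n^{-1/2})+O_p(h^{q+1})$.

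**Keywords:** Chebyshev's inequality; Local polynomial regression; Multiplicative effects; Smoother weights; Varying-coefficient models.

**Running Title:** A second moment proof for CAR

## 1. Introduction

Clinical measurements such as blood pressure or protein concentration often depend on body size, and this can obscure the relations among them. Covariate adjusted regression (CAR), due to Şentürk and Müller (2005), treats each recorded variable as an underlying variable multiplied by an unknown function of a confounder, for example body mass index. The underlying regression is recovered by fitting regressions locally in the confounder and averaging the results. Şentürk and Müller (2006) proved asymptotic normality when the local fits come from binning. Nonlinear and nonparametric versions of the model were treated, with different estimators, by Cui, Guo, Lin and Zhu (2009) and by Delaigle, Hall and Zhou (2016).

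Şentürk and Nguyen (2006) replaced binning by local polynomial (LP) fitting. Their Theorem 1 gives the rate $O_p(n^{-1/2})+O_p(h^2)$ for local linear fits. Their argument expands every local fit by means of the uniform convergence theorem of Mack and Silverman (1982), following Fan and Zhang (1999). It also needs a further step, because the expansion drops the noise of the local fit. That noise has order $(nh)^{-1/2}$, and so exceeds $h^2$ when $nh^5\to0$, which the conditions allow if enough moments exist. The effect of averaging on the noise must therefore be accounted for. The closest earlier result on this effect is that of Zhang, Lee and Song (2002), who average local fits to estimate a constant coefficient in a semivarying coefficient model, with bias of order $h^2$ and variance of order $n^{-1}$.

The proof given here does not approximate the local fits. It needs only a lower bound on the local design matrices. These matrices are sums of positive semidefinite terms, so one well behaved block of the sample is enough, and Chebyshev's inequality supplies such a block. The total weight of each observation in the final average then has a bounded second moment, and this gives both terms of the rate.

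The ingredients have familiar sources. Bounding local polynomial weights through a smallest eigenvalue, and removing the leading bias by polynomial reproduction, is standard (Tsybakov (2009), Section 1.6). For random designs, eigenvalue bounds with exponential tails appear in Audibert and Tsybakov (2007) and in Chhor, Sigalla and Tsybakov (2022); the latter also replace the kernel by a smaller bounded one. Control of the total weight given to one observation goes back to Stone (1977). The use of independent blocks to reduce a failure probability is known from the median-of-means method (Nemirovsky and Yudin (1983)). No result from these works is assumed below.

Section 2 describes the model, and Section 3 defines the estimator and states the theorem. Section 4 discusses the argument and its assumptions. The conditions and the proof are in the Appendix.

## 2. Covariate Adjusted Regression

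Let $\mathbf X=(X_0,X_1,\ldots,X_p)^{\mathrm T}$, where $X_0=1$. The underlying model is

$$Y=\sum_{r=0}^p\gamma_rX_r+e.$$

The data are $n$ independent copies of $(U,\tilde{\mathbf X},\tilde Y)$, where $U$ is the confounder and

$$\tilde Y=\psi(U)Y,\qquad \tilde X_r=\phi_r(U)X_r,\qquad \phi_0\equiv1.$$

The unknown distorting functions are normalized by

$$E\{\psi(U)\}=E\{\phi_r(U)\}=1. \tag{1}$$

Substitution shows that the observed variables follow the varying coefficient model

$$\tilde Y=\sum_{r=0}^p\beta_r(U)\tilde X_r+\epsilon,\qquad \beta_r=\gamma_r\frac{\psi}{\phi_r},\qquad \epsilon=\psi(U)e. \tag{2}$$

## 3. Estimation via Local Polynomial Regression

Fix a degree $q\ge0$, a kernel $K$ and a bandwidth $h$. With $\mathbf P(t)=(1,t,\ldots,t^q)^{\mathrm T}$, put

$$t_{ij}=\frac{U_j-U_i}{h},\qquad k_{ij}=\frac{K(t_{ij})}{nh},\qquad \mathbf z_{ij}=\tilde{\mathbf X}_j\otimes\mathbf P(t_{ij}),\qquad \mathbf S_i=\sum_{j=1}^nk_{ij}\mathbf z_{ij}\mathbf z_{ij}^{\mathrm T}.$$

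The local fit of (2) at $U_i$ minimizes $\sum_jk_{ij}(\tilde Y_j-\mathbf z_{ij}^{\mathrm T}\boldsymbol\theta)^2$ over $\boldsymbol\theta$. Let $\mathbf v_r$ be the unit vector with a one in position $r(q+1)+1$. When $\mathbf S_i$ is invertible, the fit gives

$$\hat\beta_r(U_i)=\sum_{j=1}^nw_{ij}\tilde Y_j,\qquad w_{ij}=k_{ij}\mathbf v_r^{\mathrm T}\mathbf S_i^{-1}\mathbf z_{ij}, \tag{3}$$

where the dependence of $w_{ij}$ on $r$ is suppressed. The LP estimators are

$$\hat\gamma_{r,LP}=\frac1{n\bar{\tilde X}_r}\sum_{i=1}^n\tilde X_{ri}\hat\beta_r(U_i),\qquad \bar{\tilde X}_r=\frac1n\sum_{i=1}^n\tilde X_{ri},\qquad r=0,\ldots,p.$$

For $q=1$ these are exactly the estimators of Şentürk and Nguyen (2006), since dividing $U_j-U_i$ by $h$ does not change $\hat\beta_r(U_i)$.

**Theorem 1.** *Suppose that conditions C1–C6 of the Appendix hold. Then the LP estimators are defined with probability tending to one, and*

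$$\hat\gamma_{r,LP}=\gamma_r+O_p(n^{-1/2})+O_p(h^{q+1}),\qquad r=0,\ldots,p.$$

The case $q=1$ is their Theorem 1. The case of general $q$ is the extension they state after it without proof.

## 4. Discussion

The proof never identifies the limit of $\mathbf S_i$ or of its inverse, and it examines the fits only at the $n$ sample points. As a result it needs no smoothness of the density of $U$, and no continuity, boundedness or square integrability of the kernel. Boundary points are treated together with interior points, and the intercept together with the slopes. As in the original theorem, the bandwidth is nonrandom.

The moment and bandwidth conditions are implied by those of Şentürk and Nguyen (2006). For some $s>2$, they assume moments of order $2s$ for the predictors and of order $s$ for the error, whereas orders four and two suffice here. They also assume $n^{2\eta-1}h\to\infty$ for some $\eta<1-1/s$, which gives C6 with $\delta=2/s$.

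Three points left tacit in their list of conditions are explicit in ours.

First, $E(\mathbf X\mathbf X^{\mathrm T})$ is nonsingular. Their proof uses this when it inverts the limiting design matrix, and Şentürk and Müller (2006) state it as a condition. Without it the coefficients are not identified, since a null vector can be added to $(\gamma_0,\ldots,\gamma_p)^{\mathrm T}$ without changing $Y$.

Second, their independence condition on $(e,U,X_r)$, $r=1,\ldots,p$, is read jointly in the predictors. Independence for each $r$ separately would not give $E(e\mid\mathbf X,U)=0$, which they use to derive the varying coefficient regression. The predictors may depend on one another.

Third, the compact support of $U$ is an interval $[a,b]$, as in their description of binning. A finite union of nondegenerate closed intervals works with the same proof, because for small $h$ no kernel window meets two components. An arbitrary compact set does not work. For example, let $U$ be uniform on $\{0\}\cup\bigcup_{k\ge1}[2^{-k},2^{-k}+32^{-k}]$, and take $q=1$ and $h=n^{-1/4}$. Along $n=32^k$, the $k$th interval contains exactly one observation with probability tending to $31\exp(-31)>0$. Since $h=o(2^{-k})$, that observation is alone in its window. Its matrix $\mathbf S_i$ is singular, and the estimator is undefined.

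## Appendix

### Technical Conditions

**C1.** The confounder $U$ has a density $f$ with support $[a,b]$, on which $f$ is bounded away from zero and infinity.

**C2.** The kernel $K:\mathbb R\to[0,\infty)$ is a symmetric density that vanishes outside some interval $[-R,R]$.

**C3.** The functions $\psi$ and $\phi_r$ have $q+1$ continuous derivatives on $[a,b]$ and satisfy (1), and $\phi_r>0$ on $[a,b]$.

**C4.** For every $r$, $EX_r^4<\infty$ and $EX_r\ne0$. The matrix $E(\mathbf X\mathbf X^{\mathrm T})$ is nonsingular. The error satisfies $Ee=0$ and $Ee^2<\infty$.

**C5.** The error $e$, the confounder $U$ and the vector $\mathbf X$ are mutually independent.

**C6.** The bandwidth $h=h_n$ is nonrandom, $h\to0$, and $nh\ge n^\delta$ for some $\delta>0$ and all large $n$.

Throughout, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line but do not depend on $n$, $i$, $j$ or $u$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbf A\succeq\mathbf B$ when $\mathbf A-\mathbf B$ is positive semidefinite. By C3, $\psi$ is bounded and each $\phi_r$ is bounded away from zero and infinity. Together with $X_0=1$ and C2, this gives

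$$|\mathbf X_j|\ge1,\qquad |\tilde{\mathbf X}_j|\le C|\mathbf X_j|,\qquad |\mathbf z_{ij}|\le C|\mathbf X_j|\ \text{ whenever }k_{ij}>0. \tag{4}$$

**LEMMA 1.** *Under C1–C6 there is a constant $\lambda>0$ such that the event $G=\{\mathbf S_i\succeq\lambda\mathbf I\text{ for all }i\le n\}$ has probability tending to one.*

### Proof of Lemma 1

Fix $i$ and condition on $U_i=u\in[a,b]$. Let $\kappa=\min(K,1)$ and

$$\mathbf T_j=\kappa(t_{ij})\frac{\mathbf z_{ij}\mathbf z_{ij}^{\mathrm T}}{|\mathbf X_j|^2},\qquad j\ne i.$$

These matrices are independent, identically distributed and positive semidefinite, and $nh\,\mathbf S_i\succeq\sum_{j\ne i}\mathbf T_j$. They are bounded by (4), and they vanish unless $|U_j-u|\le Rh$. Hence $E|\mathbf T_j|^2\le Ch$.

The matrix $E(\mathbf X\mathbf X^{\mathrm T}/|\mathbf X|^2)$ has the same null space as $E(\mathbf X\mathbf X^{\mathrm T})$, so it is positive definite. Since $\mathbf X_j$ is independent of $U_j$ and the $\phi_r$ are bounded away from zero, $E(\tilde{\mathbf X}_j\tilde{\mathbf X}_j^{\mathrm T}/|\mathbf X_j|^2\mid U_j)\succeq c\mathbf I$. Therefore, for a constant $c_0>0$,

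$$E\mathbf T_j\succeq ch\,\mathbf I\otimes\int\kappa(t)\mathbf P(t)\mathbf P(t)^{\mathrm T}f(u+ht)\,dt\succeq c_0h\,\mathbf I. \tag{5}$$

To see the last step, note that once $2Rh\le b-a$, we have $f(u+ht)\ge c$ throughout at least one of the intervals $-R\le t\le0$ and $0\le t\le R$. The integral of $\kappa\mathbf P\mathbf P^{\mathrm T}$ over either interval is a fixed positive definite matrix. Indeed, by symmetry $\kappa>0$ on a subset of positive measure of each, and a nonzero polynomial has finitely many zeros.

Now fix an integer $L>1/\delta$, and form $L$ disjoint blocks of $m=\lfloor(n-1)/L\rfloor\ge n/(2L)$ indices $j\ne i$. By Chebyshev's inequality, the average $\bar{\mathbf T}$ over a given block satisfies

$$P\left(|\bar{\mathbf T}-E\bar{\mathbf T}|>\frac{c_0h}2\right)\le\frac{4E|\mathbf T_j|^2}{mc_0^2h^2}\le\frac C{nh}.$$

If even one block avoids this event, then (5) gives $\bar{\mathbf T}\succeq(c_0h/2)\mathbf I$ for that block, and so

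$$\mathbf S_i\succeq\frac m{nh}\bar{\mathbf T}\succeq\lambda\mathbf I,\qquad\lambda=\frac{c_0}{4L}.$$

The blocks are independent, so they all fail with probability at most $\{C/(nh)\}^L$. Integrating over $u$ and summing over $i$ gives $P(G^c)\le C^Ln^{1-L\delta}\to0$. $\square$

### Proof of Theorem 1

Fix $r$. Define $w_{ij}$ by (3) on $G$, and set $w_{ij}=0$ off $G$. These weights depend only on the design $(U_l,\mathbf X_l)_{l\le n}$. We first bound the total weight received by observation $j$,

$$A_j=\sum_{i=1}^n|\tilde X_{ri}w_{ij}|.$$

On $G$, (4) gives $|w_{ij}|\le Ck_{ij}|\mathbf X_j|$. Also,

$$w_{ij}^2\le k_{ij}\sum_{l=1}^nk_{il}(\mathbf v_r^{\mathrm T}\mathbf S_i^{-1}\mathbf z_{il})^2=k_{ij}\mathbf v_r^{\mathrm T}\mathbf S_i^{-1}\mathbf v_r\le\frac{k_{ij}}\lambda.$$

Thus $|w_{ij}|\le Cg_{ij}|\mathbf X_j|$, where $g_{ij}=\min(k_{ij},k_{ij}^{1/2})$.

Given $U_j$, the variables $g_{ij}$, $i\ne j$, are independent, and their first and second moments are both at most $E(k_{ij}\mid U_j)\le(\sup f)/n$. Their sum therefore has bounded conditional mean and variance. Since $g_{jj}\le K(0)/(nh)\le C$, it follows that $E\{(\sum_ig_{ij})^2\}\le C$. The $g_{ij}$ are independent of the underlying predictors, so Hölder's inequality yields

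$$EA_j^2\le C\sum_{i,l}E(g_{ij}g_{lj})\,E\big(|\mathbf X_i||\mathbf X_l||\mathbf X_j|^2\big)\le C\,E|\mathbf X|^4\,E\Big\{\Big(\sum_ig_{ij}\Big)^2\Big\}\le C. \tag{6}$$

Next, let $\boldsymbol\theta_i$ have entries $h^k\beta_l^{(k)}(U_i)/k!$, for $0\le l\le p$ and $0\le k\le q$, ordered as in $\mathbf z_{ij}$. Taylor's theorem applied to (2) gives

$$\tilde Y_j=\mathbf z_{ij}^{\mathrm T}\boldsymbol\theta_i+\epsilon_j+\rho_{ij},\qquad|\rho_{ij}|\le Ch^{q+1}|\mathbf X_j|\ \text{ whenever }k_{ij}>0.$$

On $G$ we have $\sum_jw_{ij}\mathbf z_{ij}^{\mathrm T}=\mathbf v_r^{\mathrm T}$, and hence $\hat\beta_r(U_i)=\beta_r(U_i)+\sum_jw_{ij}(\epsilon_j+\rho_{ij})$. Multiply by $\tilde X_{ri}$, use $\beta_r(U_i)\tilde X_{ri}=\gamma_r\psi(U_i)X_{ri}$, and average over $i$. On $G\cap\{\bar{\tilde X}_r\ne0\}$ this gives the exact identity

$$\begin{aligned}\bar{\tilde X}_r(\hat\gamma_{r,LP}-\gamma_r)&=\frac{\gamma_r}n\sum_i\{\psi(U_i)-\phi_r(U_i)\}X_{ri}+\frac1n\sum_j\Big(\sum_i\tilde X_{ri}w_{ij}\Big)\epsilon_j+\frac1n\sum_{i,j}\tilde X_{ri}w_{ij}\rho_{ij}\\&\equiv D_1+D_2+D_3.\end{aligned}$$

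By (1) and C5, $D_1$ is an average of independent, identically distributed variables with mean zero and finite variance, so $ED_1^2\le C/n$. Given the design, the $\epsilon_j$ are independent with mean zero and bounded variance. The bound (6) now controls both remaining terms, the second through the Cauchy–Schwarz inequality:

$$ED_2^2\le\frac C{n^2}\sum_jEA_j^2\le\frac Cn,\qquad E|D_3|\le\frac{Ch^{q+1}}n\sum_jE(A_j|\mathbf X_j|)\le Ch^{q+1}.$$

Markov's inequality gives $D_1+D_2=O_p(n^{-1/2})$ and $D_3=O_p(h^{q+1})$. Finally, $P(G)\to1$ by Lemma 1, and $\bar{\tilde X}_r\to E\tilde X_r=EX_r\ne0$ in probability by the law of large numbers. Dividing by $\bar{\tilde X}_r$ completes the proof. $\square$
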